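\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}
\title{Annealing of L\'evy Flights: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the equation $dZ(t)=-U'(Z(t))\,dt+(\lambda+t)^{-\theta}dL(t)$ on the real line. Here $L$ is a symmetric $\alpha$-stable process, $0<\alpha<2$, and $U$ is a potential with finitely many wells, no critical points besides its extrema, and a superlinearly growing derivative. Pavlyukevich showed that for $0<\theta<1/\alpha$ the law of $Z(t)$ converges to an explicit distribution on the local minima of $U$, and found the transition probabilities and mean transition times as $\lambda\to\infty$. He also showed that for $\theta>1/\alpha$ and large $\lambda$ a particle started near a minimum is unlikely ever to leave its well. We give a short proof of these results. It uses It\^o's formula and explicit Lyapunov functions, and needs no splitting of the noise into small and big jumps. The convergence proof also covers the critical rate $\theta=1/\alpha$, and the extrema of $U$ may be degenerate throughout.
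\end{abstract}

\section{Introduction}

This paper is about a particle that moves in a one-dimensional multi-well potential $U$ under a L\'evy noise of decreasing intensity. The model comes from simulated annealing. With Gaussian noise, a sufficiently slow logarithmic cooling brings the particle to the global minimum of $U$, see \cite{GG,CHS,HKS}. Szu and Hartley \cite{SH} proposed to search with Cauchy jumps and to cool at an algebraic rate.

Pavlyukevich \cite{P07,P08} analysed a continuous-time model of this kind,
\begin{equation}
dZ(t)=-U'(Z(t))\,dt+(\lambda+t)^{-\theta}\,dL(t),
\end{equation}
with a symmetric $\alpha$-stable process $L$ and a superlinearly growing force $U'$. For $\theta<1/\alpha$ the law of $Z(t)$ tends to the invariant distribution of a Markov chain on the local minima. For $\theta>1/\alpha$ the particle can stay in one well for ever. The paper \cite{P07} gives a heuristic derivation and refers to \cite{P08} for its rigorous version.

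That argument, as \cite{P07} describes it, follows the method of Imkeller and Pavlyukevich \cite{IP06,IP08} for constant temperature. The noise is split at a temperature-dependent threshold. Between big jumps the path is compared with the deterministic flow, and shrinking neighbourhoods of the maxima of $U$ are treated separately. One then sums over the big jumps to obtain the law of one transition, and finally follows the sequence of transitions. Already at constant temperature the multi-well analysis \cite{IP08} takes some thirty pages. Later work on more general heavy-tailed systems \cite{HP,WR} also rests on sample path estimates.

Our aim is to prove the three annealing theorems of \cite{P07} without any of these steps. The generator of $Z$ is $-U'\,\frac{d}{dx}+\kappa(t)D$, where $D$ is the generator of $L$ and $\kappa(t)=(\lambda+t)^{-\alpha\theta}$. We apply it to functions that decrease along the deterministic flow. The drift term then has a sign, and for small $\kappa$ it dominates away from the critical points of $U$. Hence an upper bound for the generator has to be checked at finitely many points only. Any function that is constant on each well can be approximated by such test functions: one adds a narrow peak over each maximum of $U$, and a rise far out at infinity. At the minima, $D$ then gives the jump rates of the limiting chain. At the peaks it tends to $-\infty$, so the maxima cause no trouble. This yields upper bounds only, but linearity and conservation of mass turn them into limits.

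Several ingredients are borrowed. Drift inequalities for Lyapunov functions are classical, see \cite{MT}. Reducing the sum of a fast and a slow generator to an averaged one goes back at least to Kurtz \cite{K}. Test functions that are nearly constant on the wells are the basis of the Poisson equation and resolvent approaches to metastability \cite{S,LMS}. There they solve an equation, whereas ours are explicit and do not depend on the temperature. Taking upper limits in a one-sided inequality resembles the method of Barles and Perthame \cite{BaP}, and subtracting the smallest rate in Section~\ref{s:weights} is Doeblin's device. For L\'evy noise of constant intensity, the generator appears in the work of Yang and Duan \cite{YD} on exit from one well, which follows Godovanchuk \cite{G}, and in the spectral analysis of a discretised model in \cite{BuP}. We use no result of these papers. The only tool we take from stochastic analysis is It\^o's formula, with the isometry for compensated Poisson integrals.

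\section{Setting and results}

\subsection{The noise}

Let $L$ be the symmetric stable L\'evy process of index $\alpha\in(0,2)$ with L\'evy measure $\nu(dy)=|y|^{-1-\alpha}dy$. We write $C_b$ for the bounded continuous functions on $\R$, and $C_b^2$ for the functions $f$ with $f,f',f''\in C_b$. The generator of $L$ is
\begin{equation}
Df(x)=\int_0^\infty\frac{f(x+y)+f(x-y)-2f(x)}{y^{1+\alpha}}\,dy,\qquad f\in C_b^2.
\end{equation}
The numerator is bounded by a constant times $1\wedge y^2$, so $Df\in C_b$. Moreover,
\begin{equation}
\label{eq:D}
Df(x)=\int_\R\frac{f(y)-f(x)}{|y-x|^{1+\alpha}}\,dy\qquad\text{if } f'(x)=0,
\end{equation}
and this integral converges absolutely.

\subsection{The potential}

Throughout the paper $U\in C^2(\R)$ satisfies two conditions. First, the set $S$ of zeros of $U'$ consists of $n\geq2$ local minima $m_i$ and $n-1$ local maxima $s_i$,
\begin{equation}
-\infty=s_0<m_1<s_1<\dots<s_{n-1}<m_n<s_n=+\infty.
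\end{equation}
Thus $U'<0$ on $(s_{i-1},m_i)$ and $U'>0$ on $(m_i,s_i)$, and the well $\Omega_i=(s_{i-1},s_i)$ is the domain of attraction of $m_i$. Second, for some $c>0$,
\begin{equation}
\label{eq:growth}
|U'(x)|\geq|x|^{1+c}\qquad\text{for all large }|x|.
\end{equation}
These are the assumptions of \cite{P07}, except that $U''$ may vanish on $S$. We fix $\Delta>0$ such that $B_i=[m_i-\Delta,m_i+\Delta]\subset\Omega_i$ for all $i$.

\subsection{The limiting chain}

For $j\neq i$ put
\begin{equation}
\label{eq:q}
q_{ij}=\int_{\Omega_j}\frac{dy}{|y-m_i|^{1+\alpha}}
=\frac1\alpha\left|\frac{1}{|s_{j-1}-m_i|^\alpha}-\frac{1}{|s_j-m_i|^\alpha}\right|,
\qquad q_i=-q_{ii}=\sum_{j\neq i}q_{ij}.
\end{equation}
The matrix $Q=(q_{ij})$ generates a Markov chain on the minima. All its jump rates are positive, so exactly one probability vector $\pi$ solves $Q^T\pi=0$.

\subsection{The cooled process}

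For $\lambda,\theta>0$ and $z\in\R$, let $Z$ solve
\begin{equation}
Z(t)=z-\int_0^tU'(Z(u))\,du+\xi(t),\qquad \xi(t)=\int_0^t\frac{dL(u)}{(\lambda+u)^\theta}.
\end{equation}
There is a unique global solution. Indeed, $Y=Z-\xi$ solves the ordinary equation $\dot Y=-U'(Y+\xi)$. On bounded time intervals, its right-hand side is locally Lipschitz in $Y$ and points towards the origin when $|Y|$ is large. A later starting time only changes $\lambda$, so we always start at time zero. Define the transition time and the exit time
\begin{equation}
\tau^i=\inf\Big\{t\geq0: Z(t)\in\bigcup_{j\neq i}B_j\Big\},\qquad
\sigma^i=\inf\{t\geq0: Z(t)\notin\Omega_i\}.
\end{equation}
The following statements contain Theorems 2.3--2.5 of \cite{P07}.

\begin{theorem}[slow cooling, transitions]
\label{th:trans}
Let $\theta<1/\alpha$ and $1\leq i\leq n$. As $\lambda\to\infty$, uniformly in $z\in B_i$,
\begin{equation}
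\frac{\E\tau^i}{\lambda^{\alpha\theta}}\to\frac1{q_i},\qquad
\P(Z(\tau^i)\in B_j)\to\frac{q_{ij}}{q_i},\quad j\neq i.
\end{equation}
\end{theorem}

\begin{theorem}[slow and critical cooling, convergence]
\label{th:conv}
Let $\theta\leq1/\alpha$. For all $\lambda>0$, $z\in\R$ and $f\in C_b$,
\begin{equation}
\lim_{t\to\infty}\E f(Z(t))=\sum_{j=1}^n\pi_jf(m_j).
\end{equation}
\end{theorem}

\begin{theorem}[fast cooling, trapping]
\label{th:trap}
There is a constant $C=C(U,\alpha,\Delta)$ such that for all $\theta>1/\alpha$, $\lambda>0$, $1\leq i\leq n$ and $z\in B_i$,
\begin{equation}
\label{eq:trap}
\P(\sigma^i=\infty)\geq\exp\Big(-\frac{C\lambda^{1-\alpha\theta}}{\alpha\theta-1}\Big).
\end{equation}
In particular $\E\sigma^i=\infty$, and $\P(\sigma^i<\infty)=\mathcal O(\lambda^{1-\alpha\theta})$ as $\lambda\to\infty$.
\end{theorem}

The next section prepares the tools. The three theorems are then proved in this order, independently of each other.

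\section{Lyapunov functions for the annealed process}

\subsection{The generator}

Put
\begin{equation}
\kappa(t)=(\lambda+t)^{-\alpha\theta},\qquad
\Lambda(t)=\int_0^t\kappa(u)\,du,\qquad
A_tf=-U'f'+\kappa(t)Df.
\end{equation}
Let $f\in C_b^2$ and $w\in C^1[0,\infty)$, and let $\tilde N$ be the compensated jump measure of $L$. It\^o's formula \cite[Section 4.4]{A}, with the symmetry and scaling of $\nu$, gives
\begin{equation*}
\begin{aligned}
w(t)f(Z(t))={}&w(0)f(z)+\int_0^t\big(w'(u)f+w(u)A_uf\big)(Z(u))\,du\\
&+\int_0^t\!\!\int_\R w(u)\Big[f\Big(Z(u-)+\frac{y}{(\lambda+u)^\theta}\Big)-f(Z(u-))\Big]\tilde N(du,dy).
\end{aligned}
\end{equation*}
On bounded time intervals the last integrand is bounded by a constant times $1\wedge|y|$, so the last term is a square integrable martingale. Let $t_0\geq0$, let $\rho\geq t_0$ be a bounded stopping time, and suppose that
$\big(w'(u)f+w(u)A_uf\big)(Z(u))\leq r(u)$ for $t_0\leq u<\rho$, where the process $r$ is uniformly bounded on bounded time intervals. Inserting this bound and then taking expectations, we get
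\begin{equation}
\label{eq:dynkin}
\E\big[w(\rho)f(Z(\rho))\big]\leq w(t_0)\,\E f(Z(t_0))+\E\int_{t_0}^\rho r(u)\,du.
\end{equation}

\subsection{Reduction to the critical points}

We call $F\in C_b^2$ a \emph{Lyapunov function} if, outside every neighbourhood of $S$, the product $U'F'$ is bounded below by a positive constant. In particular, $U'F'\geq0$ on $\R$.

\begin{lemma}
\label{l:crit}
Let $F$ be a Lyapunov function, $G\in C_b$, and $I\subset\R$ a closed set. If $DF<G$ on $S\cap I$, then there is $\kappa_0=\kappa_0(F,G,I)>0$ such that
\begin{equation}
A_tF\leq\kappa(t)G\quad\text{on }I\qquad\text{whenever }\kappa(t)\leq\kappa_0.
\end{equation}
\end{lemma}

\begin{proof}
We need $\kappa(t)(DF-G)\leq U'F'$ on $I$. This is clear where $DF<G$. The remaining points of $I$ form a closed set disjoint from $S$. On it, $U'F'$ has a positive lower bound and $DF-G$ is bounded.
\end{proof}

\subsection{The test functions}

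Fix a Lyapunov function $\phi$ such that
\begin{equation}
\phi(m_i)=0,\quad \phi(s_l)=1,\quad \phi'=\phi''=0\text{ on }S,\quad
0<\phi<1\text{ off }S,\quad \phi(\pm\infty)=1.
\end{equation}
Here is one choice. Between a minimum $m$ and an adjacent maximum $s$, let $\phi(x)=h\big(\frac{x-m}{s-m}\big)$ with $h(u)=30\int_0^uy^2(1-y)^2dy$. At distance $d>0$ from $[m_1,m_n]$, let $\phi=1-(1+d^3)^{-c/3}$. Then $U'\phi'>0$ off $S$. Since $|\phi'(x)|\sim c|x|^{-1-c}$ at infinity, \eqref{eq:growth} gives $\liminf_{|x|\to\infty}U'\phi'\geq c$.

For $v\in[-1,1]^n$ and an integer $k\geq1$, define
\begin{equation}
\label{eq:F}
F_{v,k}=v_j+(2-v_j)\phi^k\quad\text{on }\overline{\Omega}_j,\qquad 1\leq j\leq n.
\end{equation}
At each maximum of $U$ the two adjacent pieces equal $2$, and their first two derivatives vanish. Hence $F_{v,k}\in C_b^2$. It is a Lyapunov function because $U'F_{v,k}'\geq\phi^{k-1}U'\phi'$. Also $F_{v,k}(m_j)=v_j$, and $v_j\leq F_{v,k}\leq2$ on $\Omega_j$.

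\begin{lemma}
\label{l:test}
Let $1\leq i\leq n$ and $1\leq l\leq n-1$. As $k\to\infty$, we have $F_{v,k}\to v_i$ uniformly on $B_i$, and
\begin{equation}
DF_{v,k}(m_i)\to(Qv)_i,\qquad DF_{v,k}(s_l)\to-\infty.
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega_j$ we have $\phi<1$, so $F_{v,k}$ decreases to $v_j$, uniformly on compact subsets. Apply monotone convergence in \eqref{eq:D}. At $m_i$ the limit is $\sum_{j\neq i}(v_j-v_i)q_{ij}=(Qv)_i$. At $s_l$ the numerator decreases on each $\Omega_j$ to $v_j-2\leq-1$, and $|y-s_l|^{-1-\alpha}$ is not integrable.
\end{proof}

Below, $e_1,\dots,e_n$ denote the standard basis vectors of $\R^n$.

\section{Transitions under slow cooling}
\label{s:trans}

We prove Theorem~\ref{th:trans}. Write $\tau=\tau^i$, and let $I$ be the closure of $\R\setminus\bigcup_{j\neq i}B_j$. Then $Z(u)\in I$ for $u<\tau$, and the only minimum in $I$ is $m_i$.

Let $v\in[-1,1]^n$ and $0<\delta<q_i/2$. By Lemma~\ref{l:test} we can fix $k$ so that $F=F_{v,k}$ satisfies $F\leq v_i+\delta$ on $B_i$ and $DF<(Qv)_i+\delta$ on $S\cap I$. Since $\kappa(t)\leq\lambda^{-\alpha\theta}$, Lemma~\ref{l:crit} shows that for all large $\lambda$,
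\begin{equation}
\label{eq:super}
A_tF\leq\kappa(t)\big((Qv)_i+\delta\big)\quad\text{on }I,\qquad t\geq0.
\end{equation}
We use this in \eqref{eq:dynkin} with $t_0=0$, $\rho=\tau\wedge t$ and two different weights $w$. All estimates are uniform in $z\in B_i$.

\subsection{An upper bound for the mean transition time}

Take $v=e_i$ and $w=1/\kappa$. Then $0\leq F\leq2$ and $0\leq w'\leq\lambda^{\alpha\theta-1}$. As $\alpha\theta<1$, for large $\lambda$ we have $w'F+wA_tF\leq-q_i+2\delta$ on $I$. Therefore
\begin{equation}
0\leq\lambda^{\alpha\theta}(1+\delta)-(q_i-2\delta)\,\E(\tau\wedge t).
\end{equation}
Let $t\to\infty$. Since $\delta$ is arbitrary,
\begin{equation}
\label{eq:upper}
\limsup_{\lambda\to\infty}\lambda^{-\alpha\theta}\E\tau\leq1/q_i.
\end{equation}
In particular, $\tau<\infty$ almost surely when $\lambda$ is large, and $Z(\tau)\in\bigcup_{j\neq i}B_j$ by right continuity.

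\subsection{The lower bound and the transition probabilities}

Put $P_j=\P(Z(\tau)\in B_j)$ and $M=\E\Lambda(\tau)$. Then $M\leq\lambda^{-\alpha\theta}\E\tau$, so $M$ stays bounded as $\lambda\to\infty$. Take any $v\in[-1,1]^n$ and $w=1$, and let $t\to\infty$ in \eqref{eq:dynkin}. As $F\geq v_j$ on $B_j$, we get for large $\lambda$
\begin{equation}
\sum_{j\neq i}v_jP_j\leq\E F(Z(\tau))\leq v_i+\delta+\big((Qv)_i+\delta\big)M.
\end{equation}
Here $\delta$ is arbitrary, and the same argument applies to $-v$. Hence
\begin{equation}
\sum_{j\neq i}v_jP_j-v_i-(Qv)_iM\to0,\qquad\lambda\to\infty.
\end{equation}
The choice $v=e_i$ gives $M\to1/q_i$. With $M\leq\lambda^{-\alpha\theta}\E\tau$ and \eqref{eq:upper}, this shows that $\lambda^{-\alpha\theta}\E\tau\to1/q_i$. The choice $v=e_j$, $j\neq i$, then gives $P_j\to q_{ij}/q_i$. \qed

\section{Convergence under slow and critical cooling}
\label{s:conv}

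We prove Theorem~\ref{th:conv}. Now $\lambda$ and $z$ are fixed, and all upper and lower limits are taken as $t\to\infty$. Since $0<\theta\leq1/\alpha$, we have $\kappa(t)\to0$ and $\Lambda(t)\to\infty$. The proof consists of two applications of the next lemma.

\begin{lemma}
\label{l:limsup}
Let $F$ be a Lyapunov function, $K>0$ and $G\in C_b$. If $DF+KF\leq G$ on $S$, then
\begin{equation}
K\limsup\E F(Z(t))\leq\limsup\E G(Z(t)).
\end{equation}
\end{lemma}

\begin{proof}
Denote the right-hand side by $g$, and let $\delta>0$. By Lemma~\ref{l:crit} there is $t_0$ such that for all $u\geq t_0$,
\begin{equation*}
A_uF\leq\kappa(u)(G-KF+\delta)\ \text{ on }\R,\qquad \E G(Z(u))\leq g+\delta.
\end{equation*}
For $w=e^{K\Lambda}$ the first inequality reads $w'F+wA_uF\leq w'\,(G+\delta)/K$. So \eqref{eq:dynkin} gives
\begin{equation*}
w(t)\,\E F(Z(t))\leq w(t_0)\,\E F(Z(t_0))+\frac{g+2\delta}{K}\big(w(t)-w(t_0)\big),\qquad t\geq t_0.
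\end{equation*}
Divide by $w(t)$, which tends to infinity, and let $t\to\infty$ and $\delta\to0$.
\end{proof}

\subsection{Concentration at the minima}

Let $a=\max_iD\phi(m_i)$ and $K>0$. Consider the Lyapunov function $F=\phi+F_{0,k}$. By Lemma~\ref{l:test}, as $k\to\infty$, the value of $DF+KF$ tends to $D\phi(m_i)$ at $m_i$ and to $-\infty$ at each maximum. For large $k$, Lemma~\ref{l:limsup} therefore applies with the constant $G=a+1$. Since $\phi\leq F$, it gives $\limsup\E\phi(Z(t))\leq(a+1)/K$. But $K$ is arbitrary, so $\E\phi(Z(t))\to0$.

The function $\phi$ is bounded away from zero outside every neighbourhood of $\{m_1,\dots,m_n\}$. Hence the distance from $Z(t)$ to this set tends to zero in probability. With $p_i(t)=\P(Z(t)\in\Omega_i)$, it follows that
\begin{equation}
\label{eq:conc}
\E f(Z(t))=\sum_{i=1}^nf(m_i)p_i(t)+o(1)\quad\text{for all }f\in C_b,\qquad \sum_{i=1}^np_i(t)\to1.
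\end{equation}

\subsection{The weights of the wells}
\label{s:weights}

Let $\ell_i=\limsup p_i(t)$, and let $\gamma>0$ be the smallest off-diagonal entry of $Q$. Fix $j$ and apply Lemma~\ref{l:limsup} with
\begin{equation*}
F=F_{e_j,k},\qquad K=q_j+\gamma,\qquad G=DF+KF.
\end{equation*}
By \eqref{eq:conc} the result is $K\ell_j\leq\limsup\sum_iG(m_i)p_i(t)$. As $k\to\infty$, Lemma~\ref{l:test} gives $G(m_j)\to\gamma$ and $G(m_i)\to q_{ij}$ for $i\neq j$. Hence
\begin{equation}
(q_j+\gamma)\ell_j\leq\limsup\Big(\gamma\sum_{i}p_i(t)+\sum_{i\neq j}(q_{ij}-\gamma)p_i(t)\Big)
\leq\gamma+\sum_{i\neq j}(q_{ij}-\gamma)\ell_i,
\end{equation}
or, after rearranging,
\begin{equation}
\gamma\Big(\sum_i\ell_i-1\Big)\leq(Q^T\ell)_j,\qquad 1\leq j\leq n.
\end{equation}
The left-hand side is non-negative by \eqref{eq:conc}. The right-hand sides add up to zero, because every row of $Q$ does. So both sides vanish for every $j$, which means that $\ell=\pi$. Finally,
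$\liminf p_j(t)\geq1-\sum_{i\neq j}\ell_i=\pi_j$.
Thus $p_j(t)\to\pi_j$, and \eqref{eq:conc} completes the proof. \qed

\section{Trapping under fast cooling}
\label{s:trap}

We prove Theorem~\ref{th:trap}. Choose $f\in C_b^2$ that equals $1$ on $B_i$, is positive on $\Omega_i$, vanishes outside $\Omega_i$, and is monotone on each side of $m_i$. If $\Omega_i$ is a half-line, let $f=1$ on its unbounded side. Then $0\leq f\leq1$ and $-U'f'\geq0$.

At a finite endpoint of $\Omega_i$ we have $f=f'=0$. By \eqref{eq:D}, $Df$ is positive there, and by continuity also nearby. On the rest of $\Omega_i$, the function $f$ is bounded away from zero and $Df$ is bounded. Hence $Df+Cf\geq0$ on $\Omega_i$ for some $C=C(U,\alpha,\Delta)>0$.

With $w=e^{C\Lambda}$ we obtain $w'f+wA_tf\geq0$ on $\Omega_i$. Apply \eqref{eq:dynkin} to $-f$, with $t_0=0$, $\rho=\sigma^i\wedge t$ and $r=0$. Since $f(Z(\sigma^i))=0$ when $\sigma^i$ is finite,
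\begin{equation}
\label{eq:surv}
1=f(z)\leq e^{C\Lambda(t)}\,\P(\sigma^i>t).
\end{equation}
For $\theta>1/\alpha$ we have $\Lambda(\infty)=\lambda^{1-\alpha\theta}/(\alpha\theta-1)$, and \eqref{eq:trap} follows as $t\to\infty$. Thus $\sigma^i=\infty$ with positive probability, and $\P(\sigma^i<\infty)\leq1-e^{-C\Lambda(\infty)}\leq C\Lambda(\infty)$. \qed

\section{Conclusion and discussion}

Each hard step of the pathwise method has been replaced by an elementary property of the functions \eqref{eq:F}. The relaxation to a minimum and the return from infinity are expressed by the positivity of $U'F'$. The escape from a maximum is expressed by $DF_{v,k}(s_l)\to-\infty$. This uses only that $\nu$ has infinite mass, which is why the curvature of $U$ plays no role. The summation over big jumps becomes the limit $DF_{v,k}(m_i)\to(Qv)_i$.

The proof of convergence does not follow the sequence of visited wells, and this avoids a further difficulty. The discrete chain with transition probabilities $q_{ij}/q_i$, used in the sketch in \cite{P07}, has invariant law proportional to $q_i\pi_i$ and is periodic for $n=2$. An argument based on it must also control the holding times in order to arrive at $\pi$.

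Section~\ref{s:conv} uses only that $\kappa$ is positive and continuous, that $\kappa(t)\to0$, and that $\Lambda(t)\to\infty$. So Theorem~\ref{th:conv} remains true if $(\lambda+t)^{-\theta}$ is replaced by any positive continuous function $\varepsilon(t)\to0$ with $\int_0^\infty\varepsilon(t)^\alpha dt=\infty$. If this integral is finite, \eqref{eq:surv} shows that a particle started in $B_i$ stays in $\Omega_i$ for ever with positive probability.

We have treated only symmetric stable noise on the line. In higher dimensions the boundaries of the wells are no longer finite sets, and the test functions would have to be constructed differently.

\end{document}
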